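# Integral tests for the width of honest confidence bands for a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a confidence band for a distribution function can be in the tails. The band may depend on the data in any way, provided that its asymptotic coverage holds uniformly over all continuous distributions. We ask that its width at the empirical $u$-quantile be at most $q(u)/\sqrt n$, with high probability, for all but a small fraction of the levels $u$ on a logarithmic scale. The ratio $q(u)/\sqrt{u(1-u)}$ is assumed nonincreasing near zero. Such a width is attainable at a given distribution, or throughout a regular model such as the normal family, if and only if the Chibisov–O'Reilly integral $I(q,1/2)$ converges. It is attainable uniformly over all continuous distributions if and only if the Erdős–Feller–Kolmogorov–Petrovski integral $E(q,1/8)$ converges. For the iterated-logarithm weight used by Stepanova and Pavlenko, the critical multiples are $\sqrt2$ and $2\sqrt2$, respectively.

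## 1. Introduction

A confidence band for a cumulative distribution function (CDF) says little about the tails unless its width shrinks there. Stepanova and Pavlenko [19] derived such a band from the theory of weighted empirical processes of M. Csörgő, S. Csörgő, Horváth, and Mason [5]. Where the empirical distribution function (EDF) equals $u$, their 95% band has width $9.14\,q_0(u)/\sqrt n$ before truncation to $[0,1]$, with
$$q_0(u)=\sqrt{u(1-u)\log\log(1/(u(1-u)))}.\tag{1.1}$$
The bands of Dümbgen and Wellner [7], which refine those of Owen [16], bring the factor $9.14$ close to $2\sqrt2$ for small $u$ and large $n$. This constant comes from the law of the iterated logarithm, which is a statement about the EDF. A band, however, need not be centred at the EDF.

In this paper, we find how far these results can be improved by an arbitrary band with uniform asymptotic coverage. The answer involves two classical integrals,
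$$I(q,c)=\int_0^1\frac{1}{u(1-u)}\exp\Big(-\frac{c\,q^2(u)}{u(1-u)}\Big)du,$$
$$E(q,c)=\int_0^1\frac{q(u)}{(u(1-u))^{3/2}}\exp\Big(-\frac{c\,q^2(u)}{u(1-u)}\Big)du.$$
The first is due to Chibisov [4] and O'Reilly [15], and the second to Erdős, Feller, Kolmogorov, and Petrovski (EFKP). In [5, 19] the constant $c$ is left free, and the two integrals describe the same class of weights. With $c$ fixed, they turn out to answer different statistical questions.

Suppose that $q(u)/\sqrt{u(1-u)}$ is nonincreasing near zero, and that the width $q(u)/\sqrt n$ is required at most of the tail levels on a logarithmic scale. We show that $I(q,1/2)$ decides whether this is possible at a given distribution or on a regular model. The integral $E(q,1/8)$ decides whether it is possible at all continuous distributions at once.

In Section 2, we formulate the problem and review earlier work. The two integral tests are stated in Section 3. In Section 4, we construct the band that attains the first of them. Section 5 contains the proofs, and Section 6 has some closing remarks.

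We use the following notation. The class of continuous CDFs on $\mathbb R$ is $\mathcal F$, the left-continuous inverse of $F$ is $F^{-1}$, and $\|\cdot\|$ is the supremum norm. The Lebesgue measure of a set $A$ is $|A|$, and $\mathbb I$ denotes an indicator. The standard normal upper tail is $\bar\Phi$. In the proofs, $c$ and $C$ are positive constants that may change from line to line.

## 2. Statement of the problem and motivation

### 2.1. Class of confidence bands

Let $X_1,\dots,X_n$ be iid with CDF $F\in\mathcal F$, and let $\mathbb F_n$ be their EDF.

**Definition 1.** A *band* is a sequence of families $\{\mathcal C_n(t),\,t\in\mathbb R\}$ of closed, possibly empty, intervals that depend measurably on the sample. It is *honest at level $1-\alpha$*, where $0<\alpha<1$, if
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F}\mathbf P_F\big(F(t)\in\mathcal C_n(t)\text{ for all }t\big)\ge1-\alpha .$$

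**Definition 2.** A *weight* is a positive continuous function $q$ on $(0,1)$ such that $q(u)=q(1-u)$ and $q(u)/\sqrt{u(1-u)}$ is nonincreasing near zero.

We treat the lower tail; the upper tail follows by changing the signs of the observations. Tail levels are indexed by the *scale* $s$, through
$$u_s=\frac1{1+e^s},\qquad \sigma_s=\sqrt{u_s(1-u_s)},\qquad w(s)=\frac{q(u_s)}{\sigma_s}.$$
Then $w$ is eventually nondecreasing, and
$$I(q,1/2)=2\int_0^\infty e^{-w^2(s)/2}ds,\qquad E(q,1/8)=2\int_0^\infty w(s)e^{-w^2(s)/8}ds.\tag{2.1}$$
If $B$ is a Brownian bridge, then $Z(s)=B(u_s)/\sigma_s$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$.

Let $S_n=\lfloor\log n-\log\log n\rfloor$, so that $u_{S_n}$ is of order $(\log n)/n$. Put $\hat t_s=\mathbb F_n^{-1}(u_s)$. For a given band and weight, the set of *narrow scales* and its lower density are
$$\mathcal N_n=\big\{s\in[0,S_n]:\ |\mathcal C_n(\hat t_s)|\le q(u_s)/\sqrt n\big\},\qquad d_n(a)=\inf_{a\le S\le S_n}\frac{|\mathcal N_n\cap[0,S]|}{S}.$$
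Both can be computed from the sample. Note that $q/\sqrt n$ stands for the full width of the band.

**Definition 3.** A weight $q$ is *attainable on* $\mathcal M\subseteq\mathcal F$ if, for all $\alpha,\varepsilon\in(0,1)$, there exist $a>0$ and a band honest at level $1-\alpha$ such that
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal M}\mathbf P_F\big(d_n(a)\ge1-\varepsilon\big)\ge1-\varepsilon .$$

The band has to be narrow only on $\mathcal M$, but it has to cover every continuous CDF.

**Definition 4.** A nonempty class $\mathcal M\subseteq\mathcal F$ is a *regular model* if for each $r>0$ there is a constant $C_r$ with the following property. For all large $n$, every subset of $\mathcal M$ of diameter at most $r/\sqrt n$ in $\|\cdot\|$

- (a) contains at most $C_r$ points at mutual distances at least $1/\sqrt n$;
- (b) satisfies $F\ll G$ and $\int(dF/dG)^2dG\le1+C_r/n$ for any two of its members $F,G$.

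Every nonempty finite subset of $\mathcal F$ is regular. So is the family of all normal laws. Indeed, by affine invariance one member of the subset may be taken to be $N(0,1)$. The parameters of the others are then within $O(n^{-1/2})$ of $(0,1)$, which gives (a) and (b).

### 2.2. Motivation

For deviations of the EDF, the need for an iterated logarithm is classical, and Bartl and Mendelson [2] give a nonasymptotic version up to constants. For arbitrary procedures there are the asymptotic minimax theorems of Dvoretzky, Kiefer, and Wolfowitz [8] and Millar [14]. Minimax widths of bands valid simultaneously over all sample sizes are studied in [21]. Minimax statements concern the least favourable distribution, and leave room for a narrower band at a distribution of interest.

The idea of shortening a confidence set at a preferred parameter value goes back to Pratt [18]. Hoffmann and Lepski [10] use a preliminary test for this purpose in nonparametric regression. Low [13] and Genovese and Wasserman [9] showed that honest intervals and bands for curves generally cannot gain in order of magnitude this way. What can be gained is therefore a matter of constants and lower-order terms, which an integral test resolves. We know of no earlier integral test for the width of an arbitrary band at a given distribution.

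## 3. Integral tests for the width

Our main result is the following.

**Theorem 3.1.** *Let $q$ be a weight.*

*(i) If $I(q,1/2)<\infty$, then $q$ is attainable on every regular model.*

*(ii) If $I(q,1/2)=\infty$, then for every $F_0\in\mathcal F$, every band honest at level $1-\alpha$, and all $a,\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbf P_{F_0}\big(d_n(a)\ge\varepsilon\big)\le\alpha .$$

Thus, in the convergent case, a band can be narrow at nearly all scales. In the divergent case it cannot be narrow even at a fixed positive fraction of them, except with the probability that it is allowed to be wrong.

The companion result concerns the whole class $\mathcal F$.

**Theorem 3.2.** *Let $q$ be a weight.*

*(i) If $E(q,1/8)<\infty$, then $q$ is attainable on $\mathcal F$.*

*(ii) If $E(q,1/8)=\infty$, then for every band honest at level $1-\alpha$ and all $a,\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \inf_{F\in\mathcal F}\mathbf P_F\big(d_n(a)\ge\varepsilon\big)\le\alpha .$$

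Part (i) of Theorem 3.2 is in substance Kolmogorov's upper-class test. Part (ii) extends the Bayesian argument of [8, 14] to bands that are narrow only on a set of scales chosen from the data.

Substitution into (2.1) gives the following thresholds.

**Corollary 3.1.** *Let $q$ be a weight such that, for some $\kappa>0$ and $\lambda\in\mathbb R$,*
$$\frac{q^2(u)}{u(1-u)}=\kappa\log\log\frac1u+\lambda\log\log\log\frac1u+O(1),\qquad u\to0.$$

- *On a regular model, $q$ is attainable if and only if $\kappa>2$, or $\kappa=2$ and $\lambda>2$.*
- *On $\mathcal F$, it is attainable if and only if $\kappa>8$, or $\kappa=8$ and $\lambda>12$.*

*In particular, with $q_0$ as in (1.1), the weight $cq_0$ is attainable on a regular model exactly when $c>\sqrt2$, and on $\mathcal F$ exactly when $c>2\sqrt2$.*

*Remark 3.1.* The limiting widths of the bands in [7] correspond to $\kappa=8$ and $\lambda=16\nu$, where $\nu>3/4$ is a tuning parameter. By Corollary 3.1, no honest band improves on this range uniformly over $\mathcal F$.

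*Remark 3.2.* Theorem 3.1 is not a rescaling of Theorem 3.2. Halving the widths attainable on $\mathcal F$ gives the condition $E(q,1/2)<\infty$, which for $\kappa=2$ means $\lambda>3$. Theorem 3.1 also admits $2<\lambda\le3$. For these weights, Kolmogorov's test says that a Brownian bridge exceeds even the full width $q(u)$ at arbitrarily small $u$.

## 4. Attainment of the bound at a given distribution

In this section, $I(q,1/2)<\infty$. Fix $G\in\mathcal F$, a number $K\ge3$, and a large integer $b_0$. For integers $b\ge b_0$, put
$$\bar w_b=\min\{w(b-1),\,2\sqrt{\log b}\},\qquad w_b=\bar w_b-\frac2{\bar w_b},\qquad \eta=\Big(\sum_{b\ge b_0}e^{-w_b^2/2}+\frac2{w_{b_0}}\Big)^{1/3}.$$
The sequence $w_b$ is nondecreasing and tends to infinity. Since $w_b^2\ge\bar w_b^2-4$, the series converges by (2.1). Hence $\eta\to0$ as $b_0\to\infty$.

For a bounded function $x$ on $[0,S_n]$, define
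$$M_b(x)=\sup_{b\le s\le b+1}|x(s)|,\qquad g_b(x)=\int_0^1e^{-w_by/2}\,\mathbb I\big(M_b(x)>w_b-y\big)\,dy,$$
$$R_n(x)=\sum_{b_0\le b<S_n}\big(g_b(x)-\mathbf Eg_b(Z)\big).$$
The band $\mathcal C_n^G$ is obtained in three steps.

1. Set $t_s=G^{-1}(u_s)$, and compute $V_n(s)=\sqrt n\,(\mathbb F_n(t_s)-u_s)/\sigma_s$ for $0\le s\le S_n$.

2. Accept $G$ if $\|V_n\|\le\log\log n$ and $R_n(V_n)\le\eta$.

3. If $G$ is accepted, then for $b_0\le b<S_n$ and each $s\in[b,b+1)$ with $|V_n(s)|\le K-1$, let $\mathcal C_n^G(t_s)$ have the endpoints
$$\frac{\mathbb F_n(t_s)+G(t_s)}2\ \pm\ \Big(\bar w_b-\frac1{\bar w_b}\Big)\frac{\sigma_s}{2\sqrt n}.\tag{4.1}$$
In all other cases, put $\mathcal C_n^G(t)=[0,1]$.

**Proposition 4.1.** *Let $q$ be a weight with $I(q,1/2)<\infty$, and let $0<\varepsilon<1$. There exist $K,b_0,a,n_0$, depending only on $q$ and $\varepsilon$, such that for all $n\ge n_0$ and all $F,G\in\mathcal F$, the band $\mathcal C_n^G$ satisfies*
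$$\mathbf P_F\big(F(t)\notin\mathcal C_n^G(t)\text{ for some }t\big)\le\varepsilon,\qquad \mathbf P_G\big(d_n(a)<1-\varepsilon\big)\le\varepsilon .$$

The idea is as follows. Under $F$, the process $V_n$ is close to $\theta+Z$, where $\theta$ is the standardized difference $F-G$. The interval (4.1) misses $F$ roughly when $|\theta-Z|>w_b$. Since $\theta-Z$ and $\theta+Z$ have the same law, a distribution that is likely to be missed also produces large values of the observed maxima $M_b(V_n)$.

Rejecting $G$ whenever one of these maxima exceeds $w_b$ would require $\sum w_be^{-w_b^2/2}<\infty$, that is, $E(q,1/2)<\infty$. The statistic $R_n$ instead compares the numbers of exceedances with their null expectations at all heights between $w_b-1$ and $w_b$. This device, borrowed from the higher criticism of Donoho and Jin [6], removes the factor $w_b$.

*Remark 4.1.* The error probability in Proposition 4.1 is arbitrarily small. The new band can therefore be intersected with any honest band, such as that of [7], at an arbitrarily small cost in coverage. The intersection is nowhere wider than the latter band.

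## 5. Proofs

Let $\mathbb U_n$ be the EDF of iid uniform random variables $U_1,\dots,U_n$, and put $\mathbb A_n(u)=\sqrt n(\mathbb U_n(u)-u)$. We use three known results.

**Fact 1 (Corollary 4.2.2 in [5]).** *On a suitable probability space there are Brownian bridges $B_n$ such that, for $0<\nu<1/4$,*
$$n^\nu\sup_{1/n\le u\le1-1/n}\frac{|\mathbb A_n(u)-B_n(u)|}{(u(1-u))^{1/2-\nu}}=O_P(1).$$

**Fact 2 (Pickands [17]; Kolmogorov and Rozanov [12]).** *For $x\ge1$,*
$$\mathbf P(M_b(Z)>x)\le Cxe^{-x^2/2}.\tag{5.1}$$
*If each $\xi_b$ is a square integrable function of $\{Z(s),\,b\le s\le b+1\}$, then $|\mathrm{Corr}(\xi_b,\xi_{b'})|\le e^{-(|b-b'|-1)/2}$. Consequently,*
$$\mathrm{Var}\sum_b\xi_b\le C\sum_b\mathbf E\xi_b^2.\tag{5.2}$$

**Fact 3 (Anderson [1]; Borell [3]).** *Let $(\zeta_i)$ be a countable, almost surely bounded, centred Gaussian family. For bounded constants $\theta_i$, let $M=\sup_i|\theta_i+\zeta_i|$.*

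*(a) The variable $M$ is stochastically at least as large as $\sup_i|\zeta_i|$.*

*(b) If all variances are at most one and $\mathbf P(M>x)\ge\bar\Phi(z)$, then $\mathbf P(M>x-y)\ge\bar\Phi(z-y)$ for all $y\ge0$.*

Fact 3 applies to $M_b(\theta+Z)$ for any bounded function $\theta$, because $Z$ is continuous and the graph of $\theta$ has a countable dense subset.

### 5.1. Three lemmas

Put $\ell_n=\log\log n$ and $e_n(s)=(nu_s)^{-1/6}$. The function $e_n$ is increasing, and $nu_s\ge\frac12\log n$ on $[0,S_n]$. Summing a geometric series gives
$$\sum_{b=0}^{S_n}e_n(b)=O\big((\log n)^{-1/6}\big).\tag{5.3}$$

**Lemma 5.1.** *In the setting of Fact 1, let $Z(s)=B_n(u_s)/\sigma_s$. There are events $\Omega_n$ with $\mathbf P(\Omega_n)\to1$ on which the following holds for all $s\in[0,S_n]$. First, $|Z(s)|\le\ell_n/2$. Second, if $v=u_s$ or $\sqrt n\,|\mathbb U_n(v)-u_s|\le\ell_n\sigma_s$, then $v=u_{s'}$ with*
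$$|s'-s|+\Big|\frac{\sigma_{s'}}{\sigma_s}-1\Big|+\Big|\frac{\mathbb A_n(v)}{\sigma_s}-Z(s)\Big|\le e_n(s).\tag{5.4}$$

*Proof.* Let $\Omega_n$ be the event on which two conditions hold. The quantity in Fact 1, with $\nu=1/5$, is at most $\ell_n$. On each interval $[b-1,b+2]$, $0\le b\le S_n$, both $\sup|Z|$ and the Hölder constant of $Z$ of order $2/5$ are at most $\ell_n/2$. By stationarity and Fernique's theorem, the second condition fails with probability $O(S_ne^{-c\ell_n^2})=o(1)$. Hence $\mathbf P(\Omega_n)\to1$.

Suppose first that $\sqrt n\,|v-u_s|\le2\ell_n\sigma_s$. Then $|v/u_s-1|\le2\ell_n(nu_s)^{-1/2}=o(1)$, so the first two terms in (5.4) are at most $C\ell_n(nu_s)^{-1/2}$. The third is at most
$$\frac{|\mathbb A_n(v)-B_n(v)|}{\sigma_s}+|Z(s')|\Big|\frac{\sigma_{s'}}{\sigma_s}-1\Big|+|Z(s')-Z(s)|\le C\ell_n^2(nu_s)^{-1/5}.$$
This proves (5.4) for such $v$ when $n$ is large.

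In particular, at $v_\pm=u_s\pm2\ell_n\sigma_s/\sqrt n$ we have
$$\pm\sqrt n\,(\mathbb U_n(v_\pm)-u_s)/\sigma_s\ge2\ell_n-\ell_n/2-1>\ell_n.$$
Since $\mathbb U_n$ is monotone, every $v$ with $\sqrt n\,|\mathbb U_n(v)-u_s|\le\ell_n\sigma_s$ lies between $v_-$ and $v_+$. ∎

**Lemma 5.2.** *In the setting of Section 4, let $\theta$ be a bounded Borel function on $[0,S_n]$. For $b_0\le b<S_n$, put*
$$\mathcal E_b=\big\{|\theta(s)+Z(s)|\le K\text{ and }|\theta(s)-Z(s)|>w_b\text{ for some }s\in[b,b+1]\big\}.$$
*If $b_0$ is large enough, depending only on $q$ and $K$, then*
$$\mathbf P\Big(\{R_n(\theta+Z)\le2\eta\}\cap\bigcup_b\mathcal E_b\Big)\le Ce^K\eta,\qquad \mathbf P\big(R_n(Z)>\eta/2\big)\le C\eta,$$
*where $C$ is an absolute constant.*

*Proof.* Put $D_b=\mathbf Eg_b(\theta+Z)-\mathbf Eg_b(Z)$ and $D=\sum_bD_b=\mathbf ER_n(\theta+Z)$. Since $g_b$ is a nondecreasing function of $M_b$, Fact 3(a) gives $D_b\ge0$.

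*Step 1.* We show that
$$\mathbf P(\mathcal E_b)\le2e^{K+1}D_b.\tag{5.5}$$
At a point $s$ as in the definition of $\mathcal E_b$, both $|\theta(s)|$ and $|Z(s)|$ exceed $(w_b-K)/2$. We may therefore assume that $M_b(\theta)>(w_b-K)/2$, since otherwise $\mathcal E_b$ is empty. Then
$$f:=\mathbf P\big(M_b(\theta+Z)>w_b\big)\ge\bar\Phi\big((w_b+K)/2\big).$$
As $-Z$ has the law of $Z$, we have $\mathbf P(\mathcal E_b)\le f$. Also, by (5.1), for large $b_0$,
$$\mathbf P(\mathcal E_b)\le\mathbf P\big(M_b(Z)>(w_b-K)/2\big)\le\bar\Phi(w_b/2-K).$$
Define $z$ by $\bar\Phi(z)=\min\{f,\bar\Phi(w_b/2-K)\}$. Then
$$\mathbf P(\mathcal E_b)\le\bar\Phi(z),\qquad w_b/2-K\le z\le(w_b+K)/2.$$
Fact 3(b) and the elementary bound $\bar\Phi(z-y)\ge e^{zy-y^2/2}\bar\Phi(z)$ yield
$$\mathbf Eg_b(\theta+Z)\ge\int_0^1e^{-w_by/2}\,\bar\Phi(z-y)\,dy\ge e^{-K-1}\bar\Phi(z).$$
On the other hand, for large $b_0$,
$$\mathbf Eg_b(Z)\le Cw_be^{-(w_b-1)^2/2}\le\tfrac12e^{-K-1}\bar\Phi\big((w_b+K)/2\big)\le\tfrac12e^{-K-1}\bar\Phi(z).$$
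Subtracting gives (5.5).

*Step 2.* We bound the variance. Write $g_b^2$ as twice an integral over $0<y<y'<1$ and integrate out $y'$. With (5.1), this gives
$$\mathbf Eg_b^2(Z)\le\frac4{w_b}\int_0^1e^{-w_by}\,\mathbf P\big(M_b(Z)>w_b-y\big)\,dy\le Ce^{-w_b^2/2}.$$
Next, $0\le g_b\le2/w_b\le\eta^3$, so $2\eta^3g_b-g_b^2$ is a nondecreasing function of $M_b$. By Fact 3(a),
$$\mathbf Eg_b^2(\theta+Z)\le\mathbf Eg_b^2(Z)+2\eta^3D_b.$$
Hence, by (5.2),
$$\mathrm{Var}\,R_n(\theta+Z)\le C\eta^3(1+D).\tag{5.6}$$

*Step 3.* We may assume that $\eta\le1$. If $D\le4\eta$, then $\sum_b\mathbf P(\mathcal E_b)\le8e^{K+1}\eta$ by (5.5). If $D>4\eta$, then (5.6) and Chebyshev's inequality give
$$\mathbf P\big(R_n(\theta+Z)\le2\eta\big)\le C\eta^3(1+D)/D^2\le C\eta.$$
This proves the first bound. The second follows from (5.6) with $\theta=0$. ∎

**Lemma 5.3.** *Let $a\le a'<S\le S_n$, and let $p:[a',S)\to[0,1]$ be nonincreasing. If $d_n(a)\ge\varepsilon$, then*
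$$\int_{\mathcal N_n\cap[a',S)}p(s)\,ds\ge\varepsilon\int_{a'}^Sp(s)\,ds-a'.$$

*Proof.* Each nonempty level set $\{p>y\}$ is an interval with endpoints $a'$ and some $x\le S$. Moreover, $|\mathcal N_n\cap[a',x]|\ge\varepsilon x-a'\ge\varepsilon(x-a')-a'$. Integrate over $0<y<1$. ∎

### 5.2. The positive results

*Proof of Proposition 4.1.* Choose $K$ so that $2\bar\Phi(K-2)<\varepsilon/2$. Then choose $b_0$ so that Lemma 5.2 applies and both of its bounds are at most $\varepsilon/4$. Since $\bar w_b^2\le4\ell_n$ for $b\le S_n$, relation (5.3) shows that for large $n$
$$\sum_{b=0}^{S_n}e_n(b)\le\min\big\{\eta/2,\ \bar w_{S_n}^{-2}\big\}.\tag{5.7}$$
Represent the sample as $X_i=F^{-1}(U_i)$, so that $\mathbb F_n=\mathbb U_n\circ F$. The event $\Omega_n$ depends on neither $F$ nor $G$.

We first check coverage. Put $\theta(s)=\sqrt n\,(F(t_s)-u_s)/\sigma_s$. Suppose that $\Omega_n$ occurs and $G$ is accepted. Since $\|V_n\|\le\ell_n$, Lemma 5.1 applies with $v=F(t_s)$ and gives
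$$|V_n(s)-\theta(s)-Z(s)|\le e_n(s),\qquad 0\le s\le S_n.$$
Each $g_b$ is a 1-Lipschitz function of $M_b$. Therefore $R_n(\theta+Z)\le R_n(V_n)+\eta/2\le2\eta$.

If an interval (4.1) misses $F(t_s)$, then $|V_n(s)|\le K-1$ and $|2\theta(s)-V_n(s)|>\bar w_b-1/\bar w_b$. By (5.7), the event $\mathcal E_b$ then occurs. By Lemma 5.2, the probability of a miss is thus at most $\mathbf P(\Omega_n^c)+\varepsilon/4$, which is below $\varepsilon$ for large $n$.

Now let $F=G$. On $\Omega_n\cap\{R_n(Z)\le\eta/2\}$, Lemma 5.1 with $v=u_s$ and (5.7) show that $G$ is accepted. On this event, take any $s\in[b_0+1,S_n-1]$ with $|Z(s)|\le K-2$. Lemma 5.1 applies to $v=\mathbb U_n^{-1}(u_s)$, because $|\mathbb U_n(v)-u_s|\le1/n$. Thus $\hat t_s=t_{s'}$, with $s'$ as in (5.4), and for large $n$
$$|V_n(s')|=|\mathbb A_n(v)|/\sigma_{s'}\le K-1.$$
Put $b=\lfloor s'\rfloor$, so that $b_0\le b<S_n$ and $b-1\le s$. By (5.4) and (5.7),
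$$\sqrt n\,|\mathcal C_n^G(\hat t_s)|=\bar w_b(1-\bar w_b^{-2})\sigma_{s'}\le\bar w_b\sigma_s\le q(u_s).$$
Hence $\mathcal N_n$ contains $\{s\in[b_0+1,S_n-1]:|Z(s)|\le K-2\}$.

By the ergodic theorem, almost surely as $S\to\infty$,
$$S^{-1}\big|\{s\in[0,S]:|Z(s)|\le K-2\}\big|\to1-2\bar\Phi(K-2)>1-\varepsilon/2.$$
Choose $a\ge2(b_0+2)/\varepsilon$ so that, with probability at least $1-\varepsilon/4$, this ratio exceeds $1-\varepsilon/2$ for all $S\ge a$. This choice does not depend on $n$, since the law of $Z$ does not. Then $d_n(a)\ge1-\varepsilon$ outside an event of probability at most $\mathbf P(\Omega_n^c)+\varepsilon/2$. ∎

*Proof of Theorem 3.1(i).* We discretize the model, following Le Cam. Choose $r$ so that, for all $n$ and $F$, the event $\mathcal K_n=\{\sqrt n\,\|\mathbb F_n-F\|\le r\}$ has probability at least $1-\min(\alpha,\varepsilon)/2$. Let $C_*=C_{4r+2}$ be as in Definition 4. Apply Proposition 4.1 with a number $\varepsilon'\le\varepsilon$ such that $C_*\varepsilon'\le\alpha/2$ and $(e^{C_*}\varepsilon')^{1/2}\le\varepsilon/2$.

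Let $\mathcal G_n$ be a maximal $n^{-1/2}$-separated subset of $\mathcal M$. It is countable because $\mathcal F$ is separable. Define $\mathcal C_n$ as the intersection of the bands $\mathcal C_n^G$ over all $G\in\mathcal G_n$ with $\sqrt n\,\|G-\mathbb F_n\|\le r+1$. If there is no such $G$, put $\mathcal C_n(t)=[0,1]$.

Let $F\in\mathcal F$. On $\mathcal K_n$, every $G$ that is used belongs to the nonrandom set $\{G\in\mathcal G_n:\sqrt n\,\|G-F\|\le2r+1\}$. This set has at most $C_*$ elements. The probability of a miss is therefore at most $\alpha/2+C_*\varepsilon'\le\alpha$ for large $n$.

If $F\in\mathcal M$, choose $G\in\mathcal G_n$ within $n^{-1/2}$ of $F$. On $\mathcal K_n$ we have $\mathcal C_n\subseteq\mathcal C_n^G$. Let $A$ be the event that $d_n(a)<1-\varepsilon'$ for the band $\mathcal C_n^G$. By the Cauchy–Schwarz inequality,
$$\mathbf P_F(A)\le\big((1+C_*/n)^n\,\mathbf P_G(A)\big)^{1/2}\le\varepsilon/2.$$
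Hence $\mathcal C_n$ satisfies $\mathbf P_F(d_n(a)\ge1-\varepsilon)\ge1-\varepsilon$. ∎

*Proof of Theorem 3.2(i).* Put $\psi_b=\min\{w(b)/2,\,2\sqrt{\log b}\}$. By (2.1), $\psi_b\to\infty$ and $\sum\psi_be^{-\psi_b^2/2}<\infty$. By (5.1), we can choose $b_0$ so that, with probability at least $1-\alpha$,
$$M_b(Z)\le\psi_b-1/\psi_b\quad\text{for all }b\ge b_0.$$
On the intersection of this event with $\Omega_n$, apply Lemma 5.1 to $v=F(\hat t_s)=\mathbb U_n^{-1}(u_s)$. For large $n$, it gives
$$|F(\hat t_s)-\mathbb F_n(\hat t_s)|\le q(u_s)/(2\sqrt n),\qquad b_0\le s\le S_n.$$
The band defined by these inequalities is therefore honest. It has $d_n(a)\ge1-b_0/a$. ∎

### 5.3. The lower bounds

*Proof of Theorem 3.1(ii).* We construct a sparse mixture of perturbations of $F_0$. As in Ingster [11], a second moment bound shows that the mixture is close to $\mathbf P_{F_0}$. We then show that a narrow band has small posterior coverage.

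Fix $K\ge1$, then a large integer $j_0$, and then a much larger integer $j_1$. We let $n\to\infty$ with all three fixed. Constants may depend on $K$, but not on $j_1$ or $n$.

*Step 1: cells.* Increasing $w$ only enlarges $\mathcal N_n$, so for large $s$ we may replace $w(s)$ by $\max\{w(s),\sqrt{\log s}\}$. The first integral in (2.1) still diverges. Indeed, if the replacement changes $w$ at arbitrarily large $s$, then by monotonicity the new integral up to such an $s$ is at least $(s-C)s^{-1/2}$.

Define the *cells* $\Delta_j=[j\log j,\,(j+1)\log(j+1))$ for $j_0\le j\le j_1$, where $j_0\log j_0\ge a$. Their lengths satisfy $|\Delta_j|\sim\log j$. Let $w_j$ now denote the value of $w$ at the right endpoint of $\Delta_j$, so that $w_j^2\ge\log j$. Put
$$p(s)=e^{-w_j^2/2}\ \text{ for }s\in\Delta_j,\qquad J=\sum_{j=j_0}^{j_1}|\Delta_j|e^{-w_j^2/2},\qquad\delta=J^{-2/3}.$$
Since $w\ge w_j$ on $\Delta_{j+1}$, we have $J\to\infty$ as $j_1\to\infty$.

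We discard the cells with $w_j^2>4\log j$. They contribute at most a constant to $J$. In each remaining cell, the *core* $\Delta_j^\circ$ consists of the points at distance at least $\sqrt{\log j}$ from both endpoints. For large $j_0$, we have $|\Delta_j\setminus\Delta_j^\circ|\le\varepsilon|\Delta_j|/4$.

*Step 2: the prior.* Let $v<v'$ be the endpoints of the interval $\{u_s:s\in\Delta_j\}$. For $s\in\Delta_j^\circ$, let $h_s$ be the continuous function that vanishes outside $(v,v')$, equals $\sigma_s$ at $u_s$, and is linear on $[v,u_s]$ and $[u_s,v']$. Write $\dot h_s$ for its derivative and $\langle\cdot,\cdot\rangle$ for the inner product in $L^2[0,1]$. Then
$$\langle\dot h_s,\dot h_s\rangle=\sigma_s^2\Big(\frac1{u_s-v}+\frac1{v'-u_s}\Big)=1+O\big(e^{-\sqrt{\log j}}\big).$$
The variable $Y(s)=\int\dot h_s\,dB$ has this variance, and its covariance with $Z(s)$ is $h_s(u_s)/\sigma_s=1$. Hence $\mathrm{Var}(Y(s)-Z(s))=O(e^{-\sqrt{\log j}})$. It follows that, for $s,s'\in\Delta_j^\circ$,
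$$\langle\dot h_s,\dot h_{s'}\rangle=\mathbf EY(s)Y(s')=e^{-|s-s'|/2}+O\big(e^{-\sqrt{\log j}/2}\big).\tag{5.8}$$

On the set $\{(s,m):s\in\Delta_j^\circ,\ \big||m|-w_j/2\big|\le K\}$, consider the measure
$$\pi_j(ds,dm)=\delta\,w_j\,e^{-w_j^2/4}e^{-m^2/2}\,ds\,dm.$$
Its total mass $\bar\pi_j$ is at most $C(\log j)^{3/2}j^{-1/4}$, which is less than one for large $j_0$. Independently for the retained cells, draw a mark $(s_j,m_j)$ according to $\pi_j$, and no mark with probability $1-\bar\pi_j$. Set
$$h=\sum_jm_jh_{s_j},\qquad F=F_0+n^{-1/2}\,h\circ F_0,$$
where the sum runs over the marked cells. The functions $h$ have a common Lipschitz constant that does not depend on $n$. Hence $F\in\mathcal F$ for large $n$. Denote the resulting mixture of the laws $\mathbf P_F$ by $\bar{\mathbf P}$.

*Step 3: the mixture is close to $\mathbf P_{F_0}$.* On the support of $\pi_j\otimes\pi_j$, we have $w_j^2/16\le|mm'|\le4\log j$. By (5.8),
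$$-\frac{m^2+m'^2}2+mm'\langle\dot h_s,\dot h_{s'}\rangle\le C-\frac{w_j^2}{16}\big(1-e^{-|s-s'|/2}\big)\le C-\frac{w_j^2}{48}\min\{|s-s'|,1\}.$$
Since $|\Delta_j|\le2w_j^2$, the exponential of the right side has integral at most $C/w_j^2$ over $s'\in\Delta_j$. Therefore
$$\gamma_j:=\iint e^{mm'\langle\dot h_s,\dot h_{s'}\rangle}\,d\pi_j\,d\pi_j\le C\delta^2|\Delta_j|e^{-w_j^2/2},\qquad\sum_j\gamma_j\le CJ^{-1/3}.\tag{5.9}$$
With $h'$ an independent copy of $h$,
$$\mathbf E_{F_0}\Big(\frac{d\bar{\mathbf P}}{d\mathbf P_{F_0}}\Big)^2=\mathbf E\Big(1+\frac{\langle\dot h,\dot h'\rangle}n\Big)^n\le\mathbf Ee^{\langle\dot h,\dot h'\rangle}\le\prod_j(1+\gamma_j).$$
Thus the total variation distance between $\bar{\mathbf P}$ and $\mathbf P_{F_0}$ is at most $CJ^{-1/6}$.

*Step 4: a good event.* Put $U_i=F_0(X_i)$, and define
$$\Lambda(s,m)=\prod_{i=1}^n\big(1+n^{-1/2}m\dot h_s(U_i)\big),\qquad Y_n(s)=n^{-1/2}\sum_{i=1}^n\dot h_s(U_i).$$
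Let $\Gamma_n$ be the event that the following four conditions hold.

- (a) $\Lambda(s,m)\ge\exp\{mY_n(s)-m^2/2-1\}$ for all possible marks $(s,m)$.
- (b) $|F_0(\hat t_s)-u_s|\le n^{-1/4}$ for all $s$ in the cores.
- (c) $\int\Lambda\,d\pi_j\le1$ for all retained $j$.
- (d) The integral of $p$ over the core points with $|Y_n(s)|>K$ is at most $\varepsilon J/4$.

Under $\mathbf P_{F_0}$, Taylor's formula and the Glivenko–Cantelli theorem give, uniformly over the marks,
$$\log\Lambda(s,m)=mY_n(s)-\tfrac12m^2\langle\dot h_s,\dot h_s\rangle+o_P(1).$$
In view of (5.8), condition (a) has probability tending to one if $j_0$ is large. So does (b). Since $\mathbf E_{F_0}(\int\Lambda\,d\pi_j)^2\le\gamma_j$, condition (c) fails with probability at most $CJ^{-1/3}$, by (5.9). Since $\mathbf E_{F_0}Y_n^2(s)\le2$, Markov's inequality shows that (d) fails with probability at most $8/(\varepsilon K^2)$. Hence
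$$\limsup_{n\to\infty}\mathbf P_{F_0}(\Gamma_n^c)\le CJ^{-1/3}+\frac8{\varepsilon K^2}.\tag{5.10}$$

*Step 5: posterior coverage.* Fix a sample in $A_n=\Gamma_n\cap\{d_n(a)\ge\varepsilon\}$. Let $\mathcal N^*$ be the set of core points $s\in\mathcal N_n$ with $|Y_n(s)|\le K$. By Lemma 5.3, Step 1, and (d), for large $J$,
$$\int_{\mathcal N^*}p(s)\,ds\ge\varepsilon J/4.\tag{5.11}$$

Let $s\in\mathcal N^*\cap\Delta_j$. If the mark of the $j$th cell is $(s,m)$, then $h(u_s)=m\sigma_s$. Coverage at $\hat t_s$ confines $h(F_0(\hat t_s))$ to an interval of length at most $w_j\sigma_s$. By (b) and the Lipschitz bound on $h$, for large $n$ it confines $m$ to an interval of length at most $w_j+1/w_j$. This interval depends only on $s$ and the sample. It cannot meet both of the windows
$$\frac{Y_n(s)}2\pm\Big[\frac{w_j}2+\frac1{w_j},\ \frac{w_j}2+\frac2{w_j}\Big].$$
Let $W_s$ be a window that it does not meet, the upper one if there is a choice. A mark $(s,m)$ with $m\in W_s$ forces the band to miss $F$.

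The window $W_s$ has length $1/w_j$ and lies in the range of $m$ allowed by $\pi_j$. On it,
$$mY_n(s)-m^2\ge-\big(m-Y_n(s)/2\big)^2\ge-w_j^2/4-3.$$
By (a), therefore,
$$Q_j:=\int_{\{s\in\mathcal N^*\cap\Delta_j,\ m\in W_s\}}\Lambda\,d\pi_j\ \ge\ e^{-4}\delta\int_{\mathcal N^*\cap\Delta_j}p(s)\,ds.$$

Perturbations in different cells have disjoint supports. The likelihood ratio of $F$ to $F_0$ is thus $\prod_j\Lambda(s_j,m_j)$, and the cells remain independent under the posterior. By (c), the $j$th cell carries a mark that forces a miss with posterior probability at least
$$\frac{Q_j}{1-\bar\pi_j+\int\Lambda\,d\pi_j}\ge\frac{Q_j}2.$$
By (5.11), the posterior probability of coverage is at most $\exp(-\frac12\sum_jQ_j)\le\exp(-c\varepsilon J^{1/3})$.

Averaging the honesty condition over the prior now gives
$$\limsup_{n\to\infty}\bar{\mathbf P}(A_n)\le\alpha+e^{-c\varepsilon J^{1/3}}.$$
Together with Step 3 and (5.10), this yields
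$$\limsup_{n\to\infty}\mathbf P_{F_0}\big(d_n(a)\ge\varepsilon\big)\le\alpha+e^{-c\varepsilon J^{1/3}}+CJ^{-1/6}+\frac8{\varepsilon K^2}.$$
Let $j_1\to\infty$, and then $K\to\infty$. ∎

*Proof of Theorem 3.2(ii).* Put $\psi=w/2$. As in Step 1 above, we may assume that $\psi(s)\ge\sqrt{\log s}$ for large $s$. Fix large integers $b_1>b_0\ge a$. For $b_0\le b<b_1$ and $s\in[b,b+1)$, put
$$\psi_b=\psi(b+1)+\frac1{\psi(b+1)},\qquad p(s)=\psi_be^{-\psi_b^2/2},\qquad J=\int_{b_0}^{b_1}p(s)\,ds.$$
The function $p$ is nonincreasing, and $J\to\infty$ as $b_1\to\infty$ by (2.1).

We first show that, for every measurable set $A\subseteq[b_0,b_1)$,
$$\mathbf P\big(Z(s)\le\psi_{\lfloor s\rfloor}\text{ for all }s\in A\big)\le C\Big(\int_Ap(s)\,ds\Big)^{-1}.\tag{5.12}$$
Let $\xi_b=\psi_b^2\,|\{s\in A\cap[b,b+1):Z(s)>\psi_b\}|$. Then $\sum_b\mathbf E\xi_b\ge c\int_Ap$. For $s,s'\in[b,b+1)$, put $\rho=e^{-|s-s'|/2}$. Considering the sum $Z(s)+Z(s')$, and using that $e^{x^2/2}\bar\Phi(x)$ is decreasing, we get
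$$\mathbf P\big(Z(s)>\psi_b,\ Z(s')>\psi_b\big)\le\bar\Phi\Big(\psi_b\sqrt{2/(1+\rho)}\Big)\le\bar\Phi(\psi_b)\,e^{-\psi_b^2|s-s'|/12}.$$
Integration gives $\mathbf E\xi_b^2\le24\,\mathbf E\xi_b$. On the event in (5.12), $\sum_b\xi_b=0$. So (5.12) follows from (5.2) and Chebyshev's inequality.

Next, choose an integer $k\ge2$ so large that, with probability at least $1-1/J$,
$$\sup_{|u-u'|\le3/k}|B(u)-B(u')|\le\sigma_{b_1}/\psi(b_1).\tag{5.13}$$
Consider the histogram distributions on $[0,1]$ with $k$ equal bins whose probabilities all lie in $(0,2/k)$. Put the uniform prior on the vector of bin probabilities, and let $\bar{\mathbf P}$ be the resulting mixture.

Let $F$ belong to this family. Let $B_F$ be the polygon with vertices $(i/k,B(F(i/k)))$, where $B$ is independent of the sample. We use the Bernstein–von Mises theorem (Theorem 10.1 in [20]). In this multinomial model it says that the posterior law of the CDF, suitably centred and multiplied by $\sqrt n$, converges to the law of $B_F$ in total variation, in $\mathbf P_F$-probability.

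The points $\hat t_s$ take finitely many values. By Fact 3(a), the posterior probability of coverage is therefore at most
$$\mathbf P\big(|B_F(\hat t_s)|\le q(u_s)/2\text{ for all }s\in\mathcal N_n\ \big|\ X_1,\dots,X_n\big)+o_P(1).\tag{5.14}$$
With $\mathbf P_F$-probability tending to one, $\sup_s|F(\hat t_s)-u_s|\le1/k$. In that case, $B_F(\hat t_s)$ is a convex combination of two values of $B$ taken within $3/k$ of $u_s$. The event in (5.14), together with (5.13), then implies that $Z(s)\le\psi_{\lfloor s\rfloor}$ on $\mathcal N_n\cap[b_0,b_1)$.

By (5.12) and Lemma 5.3, on $\{d_n(a)\ge\varepsilon\}$ the posterior coverage is thus at most $C/(\varepsilon J-b_0)+1/J+o_P(1)$. Integrating over the prior by dominated convergence, and using honesty, we obtain
$$\limsup_{n\to\infty}\bar{\mathbf P}\big(d_n(a)\ge\varepsilon\big)\le\alpha+\frac C{\varepsilon J-b_0}+\frac1J.$$
The infimum over $F\in\mathcal F$ is at most the probability under the mixture. Letting $b_1\to\infty$ completes the proof. ∎

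## 6. Concluding remarks

For weights as in Definition 2, we have characterized the widths that an honest band can have at most scales of the tail. Over all continuous distributions, the EFKP test gives the limit for every band. On a regular model, the limit is given by the Chibisov–O'Reilly integral, and it is slightly less than half as large.

The proof of Theorem 3.1 links the two applications treated in [19], confidence bands and the detection of sparse mixtures. Near the threshold, $w^2\approx2\log S$ at scales of order $S$. The prior of Section 5.3 perturbs a fraction $S^{-3/4+o(1)}$ of these scales, by about $\sqrt{(\log S)/2}$ standard deviations each. This is a sparse mixture with sparsity index $\beta=3/4$ and strength $r=1/4$, the point where the two branches of Ingster's detection boundary meet.

Our results are asymptotic. The construction of Section 4 needs large $b_0$ and $n$, and we make no claim about its benefit at moderate sample sizes. Nor do we claim an improvement at the exceptional scales allowed in Definition 3, or at tail levels below the order $(\log n)/n$.
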